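# A Short Proof of the Zero-stealthy Attack Theorem for Sampled-data Systems via the Pulse Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Park, Shim, and Eun gave a procedure for attacking the actuators of a multi-rate sampled-data system. Their theorem assumes a rational ratio of the sensing and actuation periods, together with certain kernel and range conditions. It states that the attack leaves every output sample unchanged, while the state error reaches arbitrary prescribed thresholds. We give a shorter proof of the full theorem. All input matrices in the procedure turn out to be built from values of one function, the response of the plant to a single held pulse. Differentiating that function once shows that the procedure joins pieces of the true error trajectory, so no discrete-time model has to be derived. The same argument gives an exactly stealthy attack for any real ratio, if the input matrix has full column rank and scalar inputs outnumber scalar measurements per unit time. In that case one threshold is reached in each of a sequence of sufficiently long windows.

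**Index Terms.** Sampled-data system, actuator attack, multi-rate sampling, pulse response.

## I. Introduction

A digital monitor sees a physical plant only at its sampling times. An adversary with access to the actuators may therefore try to move the state while keeping each measurement at its normal value. Naghnaeian, Hirzallah, and Voulgaris [5] noted that one input can mask another when a plant has more inputs than outputs. Kim, Park, Shim, and Eun exploited fast actuation in the same way. They first treated synchronous devices with an integer ratio of periods [2]. Their general result, [1, Theorem 1], allows any rational ratio and any offset under the kernel and range conditions recalled in Assumption 1 below. It is the subject of this paper.

Related questions have been studied with geometric control theory. Chen, Kar, and Moura [6] characterized discrete-time attacks that keep the output at zero indefinitely. Sun, Cho, and Hwang [7] gave necessary and sufficient conditions for the vulnerability of a lifted multi-rate system. Both works start from a discrete-time model. Deriving such a model from the continuous-time plant is the longest part of the proof in [1], where it is done three times: at the ends of the periods, at the sensing times, and at the disruption times. A journal version of [1] appeared as [3], and [4] surveys the area. We have not examined those two texts, and our comparisons refer to [1].

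In this paper we remove all three derivations. We read the quantities in the attack procedure as points on a curve, and check by differentiation that this curve is the error trajectory. Stealthiness and disruption then follow by evaluating the curve. The only outside result needed is uniqueness for linear differential equations.

The ingredients are classical. Describing a whole period of inter-sample behavior by one function is the idea of continuous-time lifting [8], [9]. Writing a held signal as a sum of shifted pulses is standard, and is used for asynchronous attack models in [10]. The attack itself, which cancels the effect of the past and then scales an invisible direction, is due to [1], [2], as is the closing use of the triangle inequality. Our contribution to the theorem is the shorter verification.

Section II states the problem, and Section III proves the theorem. Section IV gives a worked example and an application to real ratios, neither of which is needed for the proof. Section V concludes.

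*Notation:* We write $\mathrm{col}(\cdot)$ for vertical stacking, $\|\cdot\|$ for the Euclidean norm, and $\ker$ and $\mathrm{im}$ for null space and range.

## II. Problem Formulation

The plant is $\dot x=Ax+B(u+a)$, $y=Cx$, with $x\in\mathbb R^n$, $u,a\in\mathbb R^p$, and $y\in\mathbb R^q$. The attack starts at $t=0$ and passes through a zero-order hold, so that $a(t)=\bar a[i]$ for $iT_a\le t<(i+1)T_a$. The output is sampled at the times $jT_s+\Delta$, $j=0,1,\dots$, where $0\le\Delta<T_s$.

As in [1], let $\tilde x$ be the difference between the attacked and the attack-free states under the same $u$. It is the unique continuous function that satisfies

$$
\dot{\tilde x}=A\tilde x+Ba,\qquad \tilde x(0)=0, \tag{1}
$$

where the differential equation is required away from the multiples of $T_a$.

Except in Section IV-B, we assume $R:=T_s/T_a=\beta/\alpha$ with coprime positive integers $\alpha,\beta$. Put $T:=\beta T_a=\alpha T_s$, and call $((k-1)T,kT]$ the $k$-th *cluster*. Let $s_1,\dots,s_\alpha$ be the sensing times in $(0,T]$. The sensing times in the $k$-th cluster are then $(k-1)T+s_l$, $l=1,\dots,\alpha$. The attack values acting on that cluster form the vector

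$$
\bar a\langle k\rangle:=\mathrm{col}\big(\bar a[(k-1)\beta],\dots,\bar a[k\beta-1]\big)\in\mathbb R^{\beta p}.
$$

The adversary has the following two goals [1].

**Definition 1:** An attack is *zero-stealthy* if $C\tilde x(t)=0$ at every sensing time $t$. □

**Definition 2:** Given positive thresholds $\{H_k\}_{k\ge1}$, an attack is *disruptive* if, for every $k$, the $k$-th cluster contains a time $t_k$ with $\|\tilde x(t_k)\|\ge H_k$. □

## III. Proof of Zero-stealthy and Disruptive Properties

### A. Response to One Pulse

Let $B_{\mathsf d}:=\int_0^{T_a}e^{A\tau}B\,d\tau$, and define the continuous function

$$
P(t):=\begin{cases}
e^{A(t-T_a)}B_{\mathsf d}, & t\ge T_a,\\
\int_0^t e^{A\tau}B\,d\tau, & 0\le t<T_a,\\
0, & t<0.
\end{cases} \tag{2}
$$

On $(0,T_a)$ we have $\dot P=e^{At}B=AP+B$, and outside $[0,T_a]$ we have $\dot P=AP$. Hence the block row

$$
G(s):=\big[\,P(s)\quad P(s-T_a)\quad\cdots\quad P(s-(\beta-1)T_a)\,\big]
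$$

is continuous, vanishes at $s=0$, and satisfies

$$
\frac{d}{ds}G(s)v=AG(s)v+Bv_m,\qquad (m-1)T_a<s<mT_a, \tag{3}
$$

for every $v=\mathrm{col}(v_1,\dots,v_\beta)\in\mathbb R^{\beta p}$ and $m=1,\dots,\beta$.

### B. Conditions and Procedure

We now recall the hypotheses and the construction of [1]. The adversary chooses disruption times $T_k^*\in(0,T]$, measured from the start of each cluster. In the normalized notation of [1], $t_k^*=T_k^*/T$. The matrices involved are $\mathcal C:=\mathrm{diag}(C,\dots,C)$, with $\alpha$ blocks, and

$$
\begin{aligned}
\bar A_\alpha&=\mathrm{col}(e^{As_1},\dots,e^{As_\alpha}), &\qquad \Phi_k^*&=G(T_k^*),\\
\Pi&=\mathrm{col}(G(s_1),\dots,G(s_\alpha)), & \Phi_{\mathsf c}&=G(T).
\end{aligned} \tag{4}
$$

These agree with the definitions in [1, (6), (9), (12)]. There, for $s=T$, $s_l$, or $T_k^*$ and $r=\lfloor s/T_a\rfloor$, the $m$-th block is defined as $e^{A(s-mT_a)}B_{\mathsf d}$ if $m\le r$, as $\int_0^{s-rT_a}e^{A\tau}B\,d\tau$ if $m=r+1$, and as $0$ otherwise. These are the three lines of (2) at $t=s-(m-1)T_a$.

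**Assumption 1** ([1]):

- (a) $\ker\mathcal C\Pi\ne\{0\}$;
- (b) $\ker\mathcal C\Pi\not\subset\ker\Phi_k^*$ for every $k\ge1$;
- (c) $\mathrm{im}\,\mathcal C\bar A_\alpha\subset\mathrm{im}\,\mathcal C\Pi$. □

**Procedure** ([1]): Start from $z_0:=0\in\mathbb R^n$. At step $k=1,2,\dots$, choose $\zeta_k,\eta_k\in\mathbb R^{\beta p}$ and $\kappa_k>0$ such that

$$
\mathcal C\Pi\zeta_k=-\mathcal C\bar A_\alpha z_{k-1},\qquad \eta_k\in\ker\mathcal C\Pi\setminus\ker\Phi_k^*, \tag{5a}
$$

$$
\kappa_k\|\Phi_k^*\eta_k\|\ge H_k+\|e^{AT_k^*}z_{k-1}+\Phi_k^*\zeta_k\|. \tag{5b}
$$

Then set

$$
\bar a\langle k\rangle:=\zeta_k+\kappa_k\eta_k,\qquad z_k:=e^{AT}z_{k-1}+\Phi_{\mathsf c}\bar a\langle k\rangle. \tag{5c}
$$

The vector $z_k$ is called $\tilde x_{\mathsf c}[k]$ in [1]. We use another letter because we do not assume that it is a state of the error system.

### C. Verification of the Attack Signal

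Every step can be carried out. Condition (c) provides $\zeta_k$, condition (b) provides $\eta_k$, and any large enough $\kappa_k$ satisfies (5b).

Fix any admissible choices. For $0\le s\le T$, define

$$
w_k(s):=e^{As}z_{k-1}+G(s)\zeta_k,\qquad g_k(s):=G(s)\eta_k .
$$

By (4), the three lines of (5) give

$$
Cw_k(s_l)=Cg_k(s_l)=0\quad\text{for all } l, \tag{6a}
$$

$$
\kappa_k\|g_k(T_k^*)\|-\|w_k(T_k^*)\|\ge H_k, \tag{6b}
$$

$$
w_k(T)+\kappa_kg_k(T)=z_k. \tag{6c}
$$

Consider the arc $w_k(s)+\kappa_kg_k(s)=e^{As}z_{k-1}+G(s)\bar a\langle k\rangle$. By (3), it solves the differential equation in (1) under the attack of the $k$-th cluster. It starts at $z_{k-1}$ because $G(0)=0$, and it ends at $z_k$ by (6c). Placed end to end, the arcs therefore form a continuous solution starting at $z_0=0$. By uniqueness,

$$
\tilde x((k-1)T+s)=w_k(s)+\kappa_kg_k(s),\qquad 0\le s\le T,\quad k\ge1. \tag{7}
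$$

At $s=s_l$, (6a) shows that $C\tilde x$ vanishes. At $s=T_k^*$, (6b) and the triangle inequality show that $\|\tilde x\|\ge H_k$. ∎

We have proved the following statement, which is Theorem 1 of [1].

**Theorem 1:** Let $T_s/T_a$ be rational, let $0\le\Delta<T_s$, and let Assumption 1 hold with disruption times $T_k^*\in(0,T]$. For any positive thresholds $\{H_k\}_{k\ge1}$, an adversary who knows $A$, $B$, $C$, $T_s$, $T_a$, and $\Delta$ can carry out the procedure off-line. Every attack that it produces is zero-stealthy and disruptive, with $t_k=(k-1)T+T_k^*$. □

**Remark 1:** The proof in [1] first derives a recursion for the terminal states. Its Lemma 1 then splits the variation-of-constants integral at the actuation times to find the states at the sensing times, and its Lemma 2 repeats this for the disruption times. Both lemmas treat the first cluster separately and account for empty sums. Here the single derivative (3) replaces these computations, and no integral is split or transformed. Their conclusions are the cases $s=T$, $s=s_l$, and $s=T_k^*$ of (7). Condition (a) is not used, since it follows from (b). □

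**Remark 2:** From (6) onward, the argument uses no property of the points $s_l$. It applies to clusters made of any fixed number of hold intervals, with sensing times that vary from cluster to cluster, whenever (6) can be satisfied. Rationality of $R$ only serves to make $\Pi$ and $\bar A_\alpha$ independent of $k$. □

## IV. Examples

### A. Double Integrator: $R=2$ with $\Delta=0$

Let the state consist of position and velocity, let the input be the acceleration, and let the position be measured. Take $T_a=1$ and $T_s=T_k^*=2$. Then $P(t)=\mathrm{col}(t-\tfrac12,1)$ for $t\ge1$, so

$$
\Pi=\Phi_k^*=\Phi_{\mathsf c}=G(2)=\begin{bmatrix}3/2&1/2\\1&1\end{bmatrix}.
$$

Assumption 1 holds because $C\Pi$ is a nonzero row and $\eta_k=\mathrm{col}(-1,3)$ gives $g_k(2)=\mathrm{col}(0,2)$.

Put $H_0:=0$, and suppose that $z_{k-1}=\mathrm{col}(0,H_{k-1})$. The choice $\zeta_k=\tfrac12H_{k-1}\mathrm{col}(-3,1)$ gives $w_k(2)=0$. Thus $\kappa_k=H_k/2$ is admissible, and by induction

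$$
\bar a\langle k\rangle=\frac12\begin{bmatrix}-H_k-3H_{k-1}\\3H_k+H_{k-1}\end{bmatrix},\qquad \tilde x(2k)=z_k=\begin{bmatrix}0\\H_k\end{bmatrix}.
$$

Each position sample is normal, while the velocity error at that moment equals the threshold.

### B. Redundant Plants: Real $R$ with Any Offset

Real ratios are left for future work in [1], where rational approximation is suggested as a way to delay detection. Remark 2 gives exact stealthiness for the following class of plants.

**Proposition 1:** Let $T_s,T_a>0$ be real and $0\le\Delta<T_s$. Suppose that $\mathrm{rank}\,B=p$ and $qT_a<pT_s$, and take an integer $N$ with

$$
N\,(p-qT_a/T_s)\ge n+q.
$$

Then, for any positive thresholds, there is a zero-stealthy attack such that, for every $k\ge1$, $\|\tilde x(t_k)\|\ge H_k$ at some $t_k\in((k-1)NT_a,\,kNT_a]$.

*Proof:* Use clusters of length $T=NT_a$, so that $G$ has $N$ blocks. Let $S_k\subset(0,T]$ be the set of sensing times in the $k$-th cluster, measured from its start. Since $|S_k|<NT_a/T_s+1$, the homogeneous system

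$$
G(T)\eta=0,\qquad CG(s)\eta=0\quad(s\in S_k)
$$

has $n+q|S_k|<Np$ scalar equations. It therefore has a nonzero solution $\eta_k\in\mathbb R^{Np}$.

Let $v$ be the first nonzero block of $\eta_k$, and let $m$ be its index. For small $\varepsilon>0$,

$$
g_k((m-1)T_a+\varepsilon)=P(\varepsilon)v=\varepsilon Bv+O(\varepsilon^2)\ne0.
$$

Choose such a time as $T_k^*$. Put $z_k=0$, $\zeta_k=0$, and $\kappa_k=H_k/\|g_k(T_k^*)\|$ for all $k$. Then $w_k\equiv0$, and (6) holds with $S_k$ in place of $\{s_l\}$. Remark 2 completes the proof. ∎

Proposition 1 does not need Assumption 1, but it does not contain Theorem 1. Its windows may be longer than the clusters of Section II, and its disruption times are not prescribed.

## V. Concluding Remarks and Future Work

The input matrices in the procedure of [1] are built from samples of one pulse response. With this observation, the theorem follows from one differentiation, uniqueness of solutions, and the triangle inequality. The proof covers every rational ratio, every offset, and every admissible choice in the procedure under Assumption 1.

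Both Theorem 1 and Proposition 1 assume exact knowledge of the plant and of the sensing times, and they place no bound on the attack. For irrational ratios, it would be useful to know how large the attack must be relative to the thresholds, since this decides whether actuator saturation prevents it.
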